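# Truthful Multi-User DNN Partitioning and Resource Allocation Without Payments

Claude

*Autonomous unpublished manuscript*

**Abstract.** An edge server that minimizes the largest inference latency among its user equipments (UEs) gives the most resources to the UEs that look slowest, so it pays to look slow. We ask how much latency it costs to remove this incentive without payments. In our model the server sizes each UE's container and may hold results back, but it cannot see when an inference started. Each UE chooses its own DNN partition point.

In the latency model of Tang et al., the best approximation ratio of a truthful mechanism is exactly $2$. Suppose more generally that a device's time per unit of work varies across layers by at most a known factor $\kappa$. If the server cannot verify the DNNs, the best deterministic ratio is exactly $(3+\sqrt\kappa)/2$, and randomization saves at most $1$. If it knows the DNNs, the best ratio is $(1+o(1))\ln\kappa/\ln\ln\kappa$. With no bound on $\kappa$, the best ratio in both cases is $(1+o(1))\ln\Gamma/\ln\ln\Gamma$, where $\Gamma$ bounds the speedup of the whole server over one resource unit. These ratios are worst cases over all system sizes and monotone speedup functions. One deterministic polynomial-time algorithm, with three choices of parameters, attains all the upper bounds.

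## I. Introduction

DNN partitioning lets a UE run the first layers of a network and send the rest to an edge server [2]. When several UEs share the server, the partition points and the resource shares must be chosen together. Tang et al. [1] minimize the maximum latency in this setting for any increasing speedup function. Their Iterative Alternating Optimization (IAO) algorithm repeatedly moves a resource unit to the slowest UE.

IAO needs each UE's speed, bandwidths and workload, and much of this information can only come from the UE. Tang et al. bound the effect of small estimation errors, and later work treats random inference times [3]. Deliberate misreporting is different. The min-max rule rewards a UE for understating its capabilities, and the UE chooses the size of the error.

Earlier work controls such incentives in two main ways.

1) *Charging for resources.* Truthful offloading mechanisms [4] and pricing games for DNN partitioning [5] use payments. Payments are often unavailable within a factory, a campus or a home.

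2) *Degrading service.* In mechanism design without money [6], the designer may burn utility [7], discard resources [8], or limit access over repeated rounds [9]. These works address welfare or proportional fairness. Deliberate delay has also been used, together with payments, in real-time scheduling [10] and queueing [11].

The closest work on a min-max objective is scheduling without payments, with selfish tasks [12] or selfish machines [13], [14]. There, agents are bound by their declarations. DNN partitioning gives an agent a freedom that those models lack. After obtaining a container, a UE can shift work between its device and the server, and the server never sees the time spent on the device. *We know of no earlier approximation bound for truthful min-max DNN partitioning without payments.*

Our contributions are as follows.

**Model.** We let the server impose a minimum response time on each job. Some such instrument is needed. Without it, a deterministic truthful server that cannot verify the DNNs loses a factor approaching the number $n$ of UEs.

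**Mechanism.** We turn the stopping condition of IAO into a menu for each UE that depends only on the other UEs' reports. The UEs' separate choices always fit the budget. The mechanism has the same $O(nk\beta)$ time bound as IAO, for $k$ layers and $\beta$ resource units.

**Tight bounds.** We prove matching lower bounds, summarized in Table I. For speedups that are at most linear, we also obtain the ratio $(1+o(1))\ln n/\ln\ln n$ with no bound on $\kappa$ or $\Gamma$, and this is tight as well.

**Table I. Best worst-case ratio of a truthful mechanism**

| Assumption | DNNs unverifiable | DNNs known |
|---|---|---|
| $\kappa=1$ (the model of [1]) | $2$ | $2$ |
| Known bound $\kappa$ | $(3+\sqrt\kappa)/2$, deterministic | $(1+o(1))\ln\kappa/\ln\ln\kappa$ |
| Speedup at most $\Gamma$ | $(1+o(1))\ln\Gamma/\ln\ln\Gamma$ | same |
| $n$ UEs, at most linear speedup | $(1+o(1))\ln n/\ln\ln n$ | same |

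Except for the entry marked deterministic, the lower bounds also hold for randomized mechanisms.

Two ingredients come from auction theory. Our thresholds are min-max analogues of Vickrey's multi-unit prices [15]. Our main lower bounds sum incentive constraints under an equal-revenue type of distribution, as is common in the analysis of money burning [7].

Section II gives the model. Section III presents the mechanism and its guarantees, Section IV gives the lower bounds, and Section V concludes. Longer proofs are in the appendices.

## II. System Model and Problem Formulation

There are $n\ge2$ UEs and one server with $\beta\ge1$ indivisible resource units. Table II lists the main notation.

**Table II. Main notation**

| Symbol | Meaning |
|---|---|
| $Y_{i,s}$ | work left to the server by cut $s$ of UE $i$ |
| $P_{i,s}$, $a_{i,s}$ | device time, and device plus transmission time, of cut $s$ |
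| $\ell_i$ | time of fully local execution |
| $\gamma(f)$ | speed of a container with $f$ units |
| $\Gamma$ | $\gamma(\beta)/\gamma(1)$ |
| $\kappa$ | bound on the distortion of a UE |
| $U^*$ | optimal maximum latency |
| $m(x)$ | least integer $j\ge1$ with $j!\ge x$ |

By Stirling's formula, $m(x)=(1+o(1))\ln x/\ln\ln x$.

### A. DNN Partitioning and Latency

UE $i$ has a chain of $k_i\le k$ layers. Each layer has a positive amount of work and a positive running time on the device. Cut $s\in\{0,\dots,k_i\}$ runs the first $s$ layers locally, in time $P_{i,s}$, and leaves the work $Y_{i,s}$ of the other layers to the server.

The *own time* $a_{i,s}\ge P_{i,s}$ also includes all transmissions. Local execution needs none, so $\ell_i=a_{i,k_i}=P_{i,k_i}$. Together these data form the UE's *type*.

The *distortion* of a type is the ratio of the largest to the smallest device time per unit of work among its layers. In [1] a device processes all work at one rate, so the distortion is $1$. Larger values cover hardware that favors some kinds of layers over others.

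A container with $f$ units has speed $\gamma(f)$. We assume only that $\gamma$ is nondecreasing, $\gamma(0)\ge0$ and $\gamma(1)>0$. Normally $\gamma(0)=0$, and we set $0/0=0$ and $Y/0=\infty$ for $Y>0$. Define

$$
\tau_i(f)=\min_s\Big(a_{i,s}+\frac{Y_{i,s}}{\gamma(f)}\Big),\qquad
U^*=\min_{\sum_i f_i\le\beta}\ \max_i\tau_i(f_i).
$$

Each $\tau_i$ is finite and nonincreasing, and $U^*$ is the optimum studied in [1].

### B. Contracts

A *contract* is a pair $K=(f,h)$. The UE receives $f$ units, and a job of work $Y$ stays at the server for time $h(Y)$. We require

$$
h(0)=0,\qquad Y/\gamma(f)\le h(Y)\le\infty .
$$

The server can enforce $h$ by throttling the container or holding the result. After seeing its contract, the UE picks its best cut and obtains the latency

$$
T_i(K)=\min_s\big(a_{i,s}+h(Y_{i,s})\big).
$$

We distinguish two kinds of server.

- A **blind** server can verify no part of a type in advance. It sees only the submitted job. Since a UE can pad its job with dummy work, we require $h$ to be nondecreasing.
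- An **informed** server knows the work of every layer, and only the own times are private. Here $h$ need not be monotone. In particular, the server can forbid any cut other than local execution.

An informed server can run any blind mechanism.

### C. Problem Formulation

A mechanism maps reported types to contracts $K_i=(f_i,h_i)$, possibly at random, and always satisfies $\sum_i f_i\le\beta$. When a distortion bound $\kappa$ is assumed, it is known to the server and applies to both true and reported types.

The mechanism is *truthful* if reporting the true type minimizes each UE's expected latency, whatever the others report. It has *ratio* $\alpha$ if, on every profile of truthful reports,

$$
\mathbb E\big[\max_i T_i(K_i)\big]\le\alpha U^* .
$$

Our problem is

$$
\mathbf P:\quad\text{find a truthful mechanism with the smallest ratio.}
$$

The next proposition explains why contracts include holding.

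**Proposition 1.** *Let $\gamma(f)=f$ and $\beta\ge n$. A deterministic truthful blind mechanism that always sets $h(Y)=Y/f$ has ratio at least $n(\beta-n+1)/\beta$, even at distortion $1$.*

*Proof.* Give every UE one layer of work $1$, with local time $n+1$ and no transmission time. Some UE $i$ receives at most $\beta/n$ units. Its latency is strictly decreasing in its number of units, so no other report can earn it more.

Now let its true work be $\beta$. It still receives at most $\beta/n$ units, so its latency is at least $n$. Giving one unit to each other UE and the rest to UE $i$ shows that $U^*\le\beta/(\beta-n+1)$. ∎

*Remark.* It matters that the server cannot observe start times. Suppose it could, and that downloads were instantaneous. It could then allocate optimally and release no result before the reported optimum. Whatever a UE reported, offloading would cost it at least the optimum for its true type and the others' reports. This rule would be truthful and optimal, by the equal-cost idea of [14], [16].

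## III. Solving P: Allocation with Latency Floors

### A. Structural Properties of P

For $1\le d\le\beta$, let $t_i(d)$ be the optimal maximum latency of the UEs *other than* $i$ when they share $\beta-d$ units. This threshold does not depend on the report of UE $i$.

**Property 1.** *There is an optimal allocation $(f_1^*,\dots,f_n^*)$ with $\sum_i f_i^*=\beta$ such that, for every $i$,*

$$
t_i(d)\le U^*\quad(1\le d\le f_i^*),\qquad
t_i(d)\ge U^*\quad(f_i^*<d\le\beta).
$$

*Proof.* See Appendix A. ∎

The proof uses the condition under which IAO stops: taking a unit from any UE would raise its latency to at least $U^*$. We fix this allocation for the analysis.

### B. The Latency Floor Algorithm

A *schedule* consists of a set $D\subseteq\{1,\dots,\beta\}$ of container sizes and multipliers $\lambda_i(d,Y)\ge1$ that are nondecreasing in $Y$. It depends only on public data.

**Algorithm 1: Allocation with Latency Floors**

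1. From the reports, compute all thresholds $t_i(d)$.
2. Offer UE $i$ the contract with $0$ units and $h(Y)=Y/\gamma(0)$.
3. For each $d\in D$, also offer it the contract with $d$ units and
$$
h(Y)=\max\{Y/\gamma(d),\ \lambda_i(d,Y)\,t_i(d)\}\qquad(Y>0).
$$
4. Assign each UE the offered contract that minimizes its reported latency. Break ties toward fewer units.

We use three schedules.

**Flat** (blind). Take $D=\{1,\dots,\beta\}$ and $\lambda_i\equiv(1+\sqrt\kappa)/2$.

**Tiered** (blind). Let $d_1=1$. Let $d_{j+1}$ be the least $d\le\beta$ with $\gamma(d)>j\,\gamma(d_j)$, and stop when there is none. Take $D=\{d_1,d_2,\dots\}$ and $\lambda_i(d_j,Y)=j$.

**Graded** (informed). Take $D=\{1,\dots,\beta\}$ and

$$
\lambda_i(d,Y)=\min\Big\{j\ge2:\ Y\le\frac{j!\,Y_{i,0}}{\kappa+1}\Big\}.
$$

For the model of [1], the flat rule is especially simple. A UE may take any number of units, but its job then stays at the server at least as long as the optimal maximum latency of the others with the remaining units.

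### C. Truthfulness and Approximation Analysis

No UE can influence its own menu, so none can gain by lying. The difficulty is that step 4 never checks the budget. We show that no UE strictly prefers more than its optimal share $f_i^*$.

**Theorem 1.** *For every $n$, $\beta$ and $\gamma$, Algorithm 1 respects the budget and is truthful in each of the following cases, with the stated ratio.*

*(a) With the flat schedule and distortion at most $\kappa$, the ratio is at most $(3+\sqrt\kappa)/2$.*

*(b) With the tiered schedule and arbitrary distortion, the ratio is at most $1+m(\Gamma)$.*

*(c) With the graded schedule and distortion at most $\kappa$, the ratio is at most $1+m(\kappa+1)$.*

*Proof.* See Appendix B. ∎

The factorial arises as follows. Raising the floor from $jU^*$ to $(j+1)U^*$ outweighs any saving in own time, since the optimal cut has own time at most $U^*$. Meanwhile, a floor of $jU^*$ hides a container that is $j$ times too slow. Tier $j$ can therefore cover a speed range of factor $j$.

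### D. Complexity Analysis

**Theorem 2.** *Given $\gamma$ and the schedule, Algorithm 1 takes $O(nk\beta)$ arithmetic operations.*

*Proof.* Computing all $\tau_i(e)$ for $0\le e\le\beta$ takes $O(nk\beta)$ operations and gives $n$ sorted lists. By the greedy argument of Appendix A, $t_i(d)$ is the $(\beta-d+1)$-th largest entry in the lists of the UEs other than $i$.

Extract the $2\beta+1$ largest entries overall, in order, by merging in time $O(n\beta)$. Deleting the at most $\beta+1$ entries of UE $i$ gives all its thresholds in time $O(\beta)$. Step 4 examines $O(k\beta)$ pairs of a contract and a cut for each UE. ∎

### E. A Bound Independent of the Server Size

Call $\gamma$ *at most linear* if $\gamma(f)/f$ is nonincreasing for $f\ge1$. A small free share for each UE then limits the range of speeds that the tiers must cover.

**Theorem 3.** *If $\gamma$ is at most linear and $n\ge3$, there is a deterministic truthful blind mechanism for arbitrary distortion with ratio at most*

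$$
\frac{1+m(2n\ln n)}{1-1/\ln n}=(1+o(1))\frac{\ln n}{\ln\ln n}.
$$

*Proof.* See Appendix C. ∎

## IV. Performance Limits

We now show that these guarantees are tight in the worst case. Throughout this section $\gamma(f)=f$, so $\Gamma=\beta$. A mechanism may depend on $n$ and $\beta$.

### A. One Private Speed

The factor $2$ is unavoidable even when almost everything is public.

**Theorem 4.** *For every $\alpha<2$, there are $n$ and $\beta$ for which no truthful informed mechanism, deterministic or randomized, has ratio $\alpha$ at distortion $1$. This holds even if all UEs have the same two-layer DNN and the same public transmission times, and each device has one of two possible speeds.*

*Proof.* See Appendix D. ∎

### B. Unverifiable DNNs

The remaining bounds use a long sequence of types whose demands grow geometrically. A UE's expected latency must rise each time the mechanism induces a type in the sequence to do its share of the work locally. A good mechanism can afford few such rises, so most types send oversized jobs.

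**Theorem 5.** *Fix $\kappa\ge1$. Suppose that for all $n$ and $\beta$ there is a truthful blind mechanism with ratio $\alpha$ for types of distortion at most $\kappa$. Then $\alpha\ge(1+\sqrt\kappa)/2$. If the mechanisms are deterministic, then $\alpha\ge(3+\sqrt\kappa)/2$. DNNs with at most two layers suffice for both bounds.*

*Proof.* See Appendices E and F. ∎

### C. Known DNNs

**Theorem 6.** *For every sufficiently large $N$, there are $n,\beta\le N$, a common public DNN, and a set of types of distortion at most $N$ on which every truthful informed mechanism, deterministic or randomized, has ratio at least*

$$
(1-o(1))\frac{\ln N}{\ln\ln N}.
$$

*Proof.* See Appendices E and G. ∎

Theorems 1 and 3–6 give all entries of Table I. They also describe the case in which both parameters are bounded.

**Corollary 1.** *Consider all systems with distortion at most $\kappa$ and $\gamma(\beta)/\gamma(1)\le\Gamma$. With or without randomization, the best worst-case ratio is*

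- *$(1+o(1))\,m(\min\{\kappa,\Gamma\})$ for informed servers, as $\min\{\kappa,\Gamma\}\to\infty$;*
- *$\Theta(\min\{\sqrt\kappa,\ m(\Gamma)\})$ for blind servers.*

*Proof.* Theorem 1 gives the upper bounds, and Theorem 6 gives the informed lower bound. The blind lower bound is proved at the end of Appendix F. ∎

## V. Conclusion

Truthful min-max DNN partitioning without payments costs exactly a factor of $2$ when each device has a single processing rate. When its rate varies across layers by a factor $\kappa$, the cost is of order $\sqrt\kappa$ for a blind server and $\ln\kappa/\ln\ln\kappa$ for an informed one. Knowing the DNNs is therefore valuable even when the devices cannot be monitored.

One additive gap remains. For $\kappa>1$, we locate the best randomized blind ratio only between $\max\{2,(1+\sqrt\kappa)/2\}$ and $(3+\sqrt\kappa)/2$. Our results are worst-case bounds, and we have not measured the mechanism on a prototype.

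## Appendix A: Proof of Property 1

Start with no units allocated. Give out the $\beta$ units one at a time, each to a UE with the largest current value of $\tau_j$. Let $(f_j^*)$ be the result and let $U=\max_j\tau_j(f_j^*)$. The current maximum never increases, so

$$
\tau_j(f_j^*-1)\ge U\qquad\text{whenever }f_j^*\ge1. \tag{1}
$$

Any other feasible allocation gives some UE $j$ at most $f_j^*-1$ units. By (1), its maximum latency is at least $U$. Hence $U=U^*$.

If $d\le f_i^*$, the other UEs can keep their shares within a budget of $\beta-d$, so $t_i(d)\le U^*$. If $d>f_i^*$, one of them must lose a unit, and (1) gives $t_i(d)\ge U^*$. ∎

## Appendix B: Proof of Theorem 1

Fix a profile of reports and a UE, and drop its index. Write $f=f_i^*$. An *option* $(d,s)$ is the offered contract with $d$ units together with cut $s$. Let $C(d,s)$ be its latency. Local execution is available with $d=0$ and costs $\ell$.

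It suffices to prove two claims.

1. Every option with $d>f$ is *matched*: some option with at most $f$ units costs no more.
2. Some option costs at most the stated ratio times $U^*$.

By the first claim and the tie-breaking rule, the UE receives at most $f$ units, so the budget holds for every profile of reports. The UE's menu is independent of its report, and a true report selects its best contract. The mechanism is therefore truthful, and the second claim gives the ratio.

Options with $Y_s=0$ are matched by local execution. Call an option *excessive* if $d>f$ and $Y_s>0$. Property 1 gives

$$
C(d,s)\ge a_s+\lambda(d,Y_s)U^*\qquad\text{if }(d,s)\text{ is excessive}, \tag{2}
$$

$$
C(d,s)\le a_s+\max\{Y_s/\gamma(d),\ \lambda(d,Y_s)U^*\}\qquad\text{if }d\in D,\ d\le f. \tag{3}
$$

If $f=0$, some option with no units costs $\tau(0)\le U^*$, while every excessive option costs at least $U^*$. Both claims follow.

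Assume now that $f\ge1$. Rescale time and work so that $U^*=1$ and $\gamma(f)=1$. Let $s^*$ attain $\tau(f)$, and write $a=a_{s^*}$ and $Y^*=Y_{s^*}$. Then

$$
a+Y^*\le1. \tag{4}
$$

**(a) Flat schedule.** Let $c=(1+\sqrt\kappa)/2\ge1$. By (3) and (4), $C(f,s^*)\le1+c$, which proves the second claim.

Let $(d,s)$ be excessive, so that it costs at least $a_s+c$. If $Y_s\le c$, it is matched by $(f,s)$.

Otherwise $Y_s>c\ge Y^*$, so $s<s^*$ and $a>0$. Layers $s+1,\dots,s^*$ take device time at most $a$. Their work is $Y_s-Y^*\ge c-1+a>0$. Some layer thus has device time per unit of work at most $a/(c-1+a)$, and every layer has at most $\kappa$ times that. The layers after $s^*$ have work at most $1-a$. Therefore

$$
\ell-P_s\le a+\frac{\kappa a(1-a)}{c-1+a}. \tag{5}
$$

Since $c(c-1)=(\kappa-1)/4$ and $a(1-a)\le1/4$,

$$
(c-a)(c-1+a)=c(c-1)+a(1-a)\ge\kappa a(1-a).
$$

So the right side of (5) is at most $c$. Hence $\ell\le a_s+c$, and local execution matches $(d,s)$.

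**(b) Tiered schedule.** If $d_{j+1}$ exists, then $\gamma(d_{j+1})>j!\,\gamma(1)$ by induction. There are therefore at most $m(\Gamma)$ tiers.

Let $d_j$ be the largest size in $D$ that is at most $f$. By construction, $1=\gamma(f)\le j\gamma(d_j)$. Then (3) and (4) give

$$
C(d_j,s^*)\le a+\max\{jY^*,j\}\le1+j\le1+m(\Gamma).
$$

An excessive option lies in a higher tier, so it costs at least $j+1$ by (2). It is matched by $(d_j,s^*)$.

**(c) Graded schedule.** Put $V_j=j!\,Y_0/(\kappa+1)$ for $j\ge1$, and write $\lambda(Y)$ for the multiplier. For $Y\le Y_0$ we have $2\le\lambda(Y)\le m(\kappa+1)$. By (3) and (4),

$$
C(f,s^*)\le1+\lambda(Y^*)\le1+m(\kappa+1).
$$

Let $(d,s)$ be excessive and let $j=\lambda(Y_s)$. The option costs at least $a_s+j$. If $Y_s\le j$, it is matched by $(f,s)$. Otherwise

$$
Y^*\le1<Y_s/j\le V_{j-1}.
$$

If $j\ge3$, then $\lambda(Y^*)\le j-1$. Hence $C(f,s^*)\le j$, and $(f,s^*)$ matches the option.

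If $j=2$, then $Y^*<V_1$, so $\kappa Y^*<Y_0-Y^*$. Let $\theta$ be the smallest device time per unit of work among the layers. The layers after $s^*$ take device time at most

$$
\kappa\theta Y^*\le\theta(Y_0-Y^*)\le P_{s^*}\le1 .
$$

Thus $\ell\le2$, and local execution matches the option. ∎

## Appendix C: Proof of Theorem 3

Let $\delta=1/\ln n<1$. If $\beta\le n/\delta$, then $\Gamma\le\beta\le n\ln n$, and Theorem 1(b) suffices.

Otherwise give every UE $g=\lfloor\delta\beta/n\rfloor$ free units. Note that $g\ge1$ and $g\ge\delta\beta/(2n)$. Run the tiered mechanism with budget $\tilde\beta=\beta-ng\ge(1-\delta)\beta$ and speed function $\tilde\gamma(d)=\gamma(g+d)$. Theorem 1 allows $\tilde\gamma(0)>0$. Since $\gamma$ is at most linear,

$$
\tilde\gamma(\tilde\beta)/\tilde\gamma(1)\le\beta/g\le2n/\delta .
$$

The allocation $d_i=\lfloor(1-\delta)f_i^*\rfloor$ fits in $\tilde\beta$ units and satisfies $g+d_i\ge(1-\delta)f_i^*$. As $\gamma$ is nondecreasing and at most linear, $\tilde\gamma(d_i)\ge(1-\delta)\gamma(f_i^*)$. The optimum of the new instance is therefore at most $U^*/(1-\delta)$. Theorem 1(b) completes the proof. ∎

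## Appendix D: Proof of Theorem 4

Let $q\ge3$ be an integer, and set $n=q^2$ and $\beta=n+q$. The DNN has two layers, with works $q^{-2}$ and $1$. Uploading the raw input takes time $q$, and all other transmissions take no time.

A *fast* device takes time $q$ per unit of work, and a *slow* device takes time $q^2-q$. At cut $1$ their own times are $1/q$ and $1-1/q$.

Suppose a truthful mechanism has ratio $\alpha$, and first let all UEs be fast. A UE with $f$ units has latency at least $\min\{q,1/f\}\ge2-f$. By averaging, some UE $i$ has expected latency at least $2-\beta/n=1-1/q$.

Now make UE $i$ slow. Giving it $q$ units and everyone else one unit shows that $U^*\le1+1/q$. Its expected latency is thus at most $\alpha(1+1/q)$.

At every cut, the fast type's own time is at most the slow type's. At cuts $1$ and $2$ it is smaller by at least $1-2/q$. Cut $0$ costs at least $q$. Considering the cases $T^{\rm slow}(K)<q$ and $T^{\rm slow}(K)\ge q$ separately, we get for every contract $K$

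$$
T^{\rm fast}(K)\le(1+1/q)\,T^{\rm slow}(K)-(1-2/q).
$$

A fast UE $i$ must not gain by reporting that it is slow. Hence

$$
1-1/q\le(1+1/q)^2\alpha-(1-2/q).
$$

This gives $\alpha\ge(2-3/q)/(1+1/q)^2$, which tends to $2$ as $q\to\infty$. ∎

## Appendix E: The Ladder Lemma

Fix an integer $L\ge10$ and reals $r\ge2$ and $0<b\le a<1$. Put

$$
c=(1-a)r,\qquad y_j=(1-a)r^j\quad(1\le j\le L+1),
$$

so that $y_{j+1}=cr^j$.

Consider types numbered $1,\dots,L$. Let $T^j(K)$ be the latency of type $j$ under contract $K$, and set $T^0\equiv0$. Call type $j$ *light* under $K=(f,h)$ if

$$
T^j(K)<\min\{c,\ y_{j+1}/f\}.
$$

The types form a *ladder* if the following hold for every $j$.

- **(A)** Type $j$ has a cut with server work $y_j$ and own time at most $a$.
- **(B)** For every contract that the server may use, $T^{j-1}(K)\le T^j(K)$. If type $j$ is light under $K$, then $T^{j-1}(K)\le T^j(K)-b$.

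Set

$$
S=\sum_{j=1}^Lr^{-j},\qquad n=\lceil L^2r^{L+1}\rceil,\qquad M=\frac{nL}{S},\qquad\beta=\lceil(1+3/L)M\rceil .
$$

Since $1/r\le S\le1$, we have $nL\le M\le nLr$. In particular $M\ge L^3r^{L+1}$, and

$$
\beta-n-Lr^{L+1}\ge(1+1/L)M,\qquad n\le\beta\le(1+4/L)M\le10L^3r^{L+2}. \tag{6}
$$

Draw the types $J_1,\dots,J_n$ independently with $\Pr[J_i=j]=r^{-j}/S$, and let $R=\sum_ir^{J_i}$. Then $\mathbb ER=M$ and $\operatorname{Var}R\le r^LM\le M^2/L^3$. By the Cauchy–Schwarz and Chebyshev inequalities,

$$
\mathbb E|R-M|\le M/L,\qquad\Pr[R>(1+1/L)M]\le1/L. \tag{7}
$$

**Lemma 1.** *Suppose a truthful mechanism has ratio $\alpha$ on a ladder with these values of $n$ and $\beta$. Let $U$ be its maximum latency on the random profile, and let $\alpha'=(1+1/L)\alpha$. Then*

$$
c\Big(1-\frac5L-\frac{\alpha'}{bL}\Big)\le\mathbb EU\le\alpha'. \tag{8}
$$

*Proof.* **Step 1: the optimum is at most about $1$.** Let $t=\max\{1,R/(\beta-n)\}$, and give UE $i$ exactly $\lceil r^{J_i}/t\rceil$ units. This uses at most $R/t+n\le\beta$ units. By (A), every latency is at most $a+(1-a)t\le t$. Thus $U^*\le t$.

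Replacing one UE's type by type $L$ increases $R$ by at most $r^L$, and $\beta-n-r^L\ge M$ by (6). So both before and after this replacement, the optimum is at most $1+|R-M|/M$, where $R$ is the original sum. By (7) and independence,

$$
\mathbb EU^*\le1+1/L,\qquad\mathbb E[U^*\mid J_i=L]\le1+1/L. \tag{9}
$$

The first inequality gives the upper bound in (8).

**Step 2: little demand is light.** Conditional on $J_i=j$, let $u_{ij}$ be the expected latency of UE $i$, and let $q_{ij}$ be the probability that it is light. Set $u_{i0}=0$.

For $j\ge2$, type $j-1$ cannot gain by reporting type $j$. The other types are independent of $J_i$, so (B) gives

$$
u_{i,j-1}\le\mathbb E[T^{j-1}(K_i)\mid J_i=j]\le u_{ij}-b\,q_{ij}.
$$

The same inequality holds for $j=1$ because $T^0\equiv0$. Summing over $j$ and using (9), we get $b\sum_jq_{ij}\le u_{iL}\le\alpha'$.

Let $R_0$ be the sum of $r^{J_i}$ over the light UEs. Then

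$$
\mathbb ER_0=\frac1S\sum_{i,j}q_{ij}\le\frac{M\alpha'}{bL}. \tag{10}
$$

**Step 3: the remaining demand is expensive.** Suppose $U<c$. Every UE that is not light then has $f_i>0$ and $f_iU\ge y_{J_i+1}=cr^{J_i}$. Summing over these UEs gives $\beta U\ge c(R-R_0)$. Since $M\le\beta$, the bound

$$
U\ge\frac c\beta\big(\min\{R,M\}-R_0\big)
$$

holds whether or not $U<c$. Taking expectations and using (6), (7) and (10),

$$
\mathbb EU\ge c\Big(\frac{1-1/L}{1+4/L}-\frac{\alpha'}{bL}\Big)\ge c\Big(1-\frac5L-\frac{\alpha'}{bL}\Big).\qquad∎
$$

## Appendix F: Proof of Theorem 5

Take $a=b=1/2$ and $r=1+\sqrt\kappa$, so that $c=(1+\sqrt\kappa)/2$. Type $j$ has two layers and no transmission time:

- The first layer has work $y_{j+1}-y_j=\sqrt\kappa\,y_j$ and device time $1/2$.
- The second layer has work $y_j$ and device time $\sqrt\kappa/2$.

The distortion is exactly $\kappa$, and

$$
T^j(K)=\min\{h(y_{j+1}),\ \tfrac12+h(y_j),\ c\}.
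$$

Condition (A) holds at cut $1$. Since $h$ is nondecreasing, $T^{j-1}\le T^j$. If type $j$ is light, the minimum is attained by the middle term. As $T^{j-1}(K)\le h(y_j)$, condition (B) follows.

Lemma 1 now applies for every $L\ge10$. Letting $L\to\infty$ in (8) gives $\alpha\ge c$.

**Deterministic mechanisms.** Introduce a *probe* type with one layer of work $y_{L+1}$, upload time $1-1/L$ and local time $\alpha+1$. Its distortion is $1$.

Take any ladder profile with $R\le(1+1/L)M$, and replace one UE $i$ by the probe. Give the probe $\lceil Ly_{L+1}\rceil$ units, and give each other UE $i'$ exactly $\lceil r^{J_{i'}}\rceil$ units. The total is at most $R+n+Lr^{L+1}$, which is at most $\beta$ by (6). Every latency is at most $1$, so the modified profile has optimum at most $1$.

The mechanism must therefore give the probe latency at most $\alpha$. Local execution is too slow, so the probe's contract satisfies

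$$
h(y_{L+1})\le\alpha-1+1/L .
$$

In the original profile, UE $i$ could obtain this contract by reporting the probe type. It could then offload its whole DNN, with own time $0$ and work at most $y_{L+1}$. By truthfulness and the monotonicity of $h$, its actual latency is at most $\alpha-1+1/L$.

This holds for every $i$, so $U\le\alpha-1+1/L$ whenever $R\le(1+1/L)M$. On all other ladder profiles, local execution gives $U\le c$. Since $\alpha\ge1$, (7) yields

$$
\mathbb EU\le\alpha-1+(1+c)/L .
$$

Combining this with (8) and letting $L\to\infty$ gives $\alpha\ge1+c=(3+\sqrt\kappa)/2$. ∎

**The blind lower bound in Corollary 1.** For any $c$ with $1\le c\le(1+\sqrt\kappa)/2$, use the same ladder with distortion $(2c-1)^2$ and $L=\lceil10c\rceil$. Then (8) gives $\alpha'(1/c+2/L)\ge1/2$, so $\alpha=\Omega(c)$.

By (6), $\ln\beta=O(c\ln(2c))$. For large $\Gamma$ we can therefore choose $c=\Theta(\min\{\sqrt\kappa,m(\Gamma)\})$ with $\beta\le\Gamma$. For bounded $\Gamma$, the trivial bound $\alpha\ge1$ suffices. ∎

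## Appendix G: Proof of Theorem 6

For large $L$, set

$$
\delta=1/\ln L,\qquad a=1-\delta,\qquad b=1-2\delta,\qquad r=L/\delta^2 ,
$$

so that $c=L/\delta$. Put $y_0=0$.

The common DNN has $L+1$ layers, and its cuts leave the works $y_{L+1}>\dots>y_1>y_0$ to the server. Label a cut by $e$ if it leaves work $y_e$. There is no transmission time. The device time of type $j$ at cut $e$ is

$$
A_j(e)=\delta\Big(1-\frac{y_e}{y_{L+1}}\Big)+b\,\mathbf 1[e\le j]+c\max\{j-e,0\}.
$$

This is zero at $e=L+1$ and increases strictly as $e$ decreases, so it defines positive layer times.

Every layer has work at least $y_1$. Its device time is $\delta/y_{L+1}$ times its work, plus one of $0$, $b$ or $c$. The distortion is therefore at most

$$
1+\frac{c\,y_{L+1}}{\delta\,y_1}=1+r^{L+1}\le\beta .
$$

Condition (A) holds because $A_j(j)\le\delta+b=a$.

For (B), note that $A_{j-1}(e)\le A_j(e)$ at every cut when $j\ge2$. Hence $T^{j-1}\le T^j$ for every $h$, monotone or not. For type $j$, a cut $e>j$ costs at least $y_{j+1}/f$, and a cut $e<j$ costs at least $c$. So a light type $j$ uses cut $j$. If $j\ge2$, type $j-1$ is faster by exactly $b$ at that cut. If $j=1$, the latency is at least $A_1(1)\ge b$. This proves (B).

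By Lemma 1,

$$
(1+1/L)\,\alpha\ \ge\ \frac{1-5/L}{1/c+1/(bL)}\ =\ \frac{L-5}{\delta+1/(1-2\delta)}\ =\ (1-o(1))L .
$$

By (6), the quantities $n$, $\beta$ and the distortion are all at most $10L^3r^{L+2}$, whose logarithm is $(1+o(1))L\ln L$. Choose the largest $L$ for which this bound is at most $N$. Then $L=(1+o(1))\ln N/\ln\ln N$, and the theorem follows. ∎
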